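\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\TC}{TC}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\lmax}{\bar{\lambda}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Avg}{\textsc{Avg}}
\newcommand{\Step}{\textsc{Step}}
\newcommand{\Refine}{\textsc{Refine}}

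\title{\bf The Optimal Data Rate for Online Distributed Learning\\ with Quantized Finite-Time Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents on a directed network that track the minimizer of a sum of time-varying costs on $\R^n$. The costs are $\lmin$-strongly convex with condition number $\kappa$, the minimizer moves by at most $\sigma$ per step, and the gradients have mean error at most $\tau$. Bastianello, Rikos and Johansson bounded the tracking error in this setting by a method whose messages are integers of unbounded length. We allow each agent only $B$ bits per step, and give a deterministic algorithm with mean tracking error $O(\kappa\sigma\lceil n\log_2N/B\rceil+\tau/\lmin)$. No bound on the local gradients, their heterogeneity or their variation is needed. We also prove that this error is optimal among deterministic algorithms, up to an absolute constant, on every strongly connected network, whenever $n\ge\kappa\log_2(2n\log_2N)$. In that regime $\Theta(\log N)$ bits per coordinate are necessary and sufficient to attain the drift error $O(\kappa\sigma)$ of unquantized gradient descent.
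\end{abstract}

\section{Introduction}\label{sec:intro}

In online distributed learning, a group of agents receives streams of private data and must keep a common model close to the one that best fits the current data. Without a fusion center, the agents have to aggregate their gradients over peer-to-peer links of limited capacity. The accuracy of the model then depends on how fast the data change, on how well gradients are computed, and on how much can be communicated.

Bastianello, Rikos and Johansson \cite{BRJ23} treated these three effects together. Their method, FTQC-DGD, alternates local gradient steps of size $\alpha$ with a finite-time protocol that averages the results on a grid of spacing $\Delta$. Their main result \cite[Proposition~1]{BRJ23} gives\footnote{We measure errors and drift per agent. The norms in \cite{BRJ23} are those of stacked vectors, and are larger by $\sqrt N$. For the corresponding factor on $\tau$, see \cite[Proposition~1]{BRJ24}.}
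\begin{equation}\label{eq:source}
\limsup_{k\to\infty}\E\norm{x_k-x_k^*}\le\frac{\sigma+2\Delta\sqrt n+\alpha\tau}{1-\zeta},
\end{equation}
where $\zeta$ is the contraction factor of a gradient step. With the best step-size, the right-hand side has order $\kappa(\sigma+\Delta\sqrt n)+\tau/\lmin$. This bound does not give a guarantee at any finite data rate. Only the \emph{global} minimizer is assumed to move slowly. The local gradients, and hence the transmitted integers, can be arbitrarily large and can change arbitrarily between steps.

Later work on finite-time coordination added asynchrony and zooming quantizers \cite{BRJ24}, three-bit messages \cite{RJCJ24}, and momentum \cite{Wu26}, for costs that are fixed in time. For fixed costs there is also a developed theory of bit complexity \cite{TL87,AK21,LKH22,MSL22}. For instance, $O(n\kappa\log\kappa)$ bits per agent suffice to halve the error \cite{AK21}. Such schemes encode a local quantity relative to its previous value, which is of no help here. For time-varying costs, Yao, Xie and Li \cite{YXL26} recently proved dynamic regret bounds at a finite data rate, assuming a compact feasible set and uniformly bounded local gradients. Lower bounds are available for regret under compressed communication \cite{YYJZ26} and for bit-constrained stochastic gradient oracles \cite{Kim26}. Without communication constraints, online gradient descent has tracking error $(\kappa+1)\sigma/2$, while order $\sqrt\kappa\,\sigma$ is optimal if past costs can still be queried \cite{MBD21}. As in \cite{BRJ23}, we only allow gradients of the current costs. To our knowledge, neither a finite-rate guarantee nor a matching converse was known for the cost and noise model of \cite{BRJ23}.

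Suppose that each agent may send $B$ bits per step, and set
\begin{equation}\label{eq:T}
T=\Bigl\lceil\frac{n\log_2N}{B}\Bigr\rceil .
\end{equation}
Our contributions are as follows.
\begin{enumerate}
\item For every $B\ge1$ we give a deterministic algorithm with mean tracking error $O(\kappa T\sigma+\tau/\lmin)$ (Proposition~\ref{pr:upper}). It thus attains the order of \eqref{eq:source} at $\Delta=0$ with $\log_2N$ bits per coordinate, independently of $\kappa$ and $n$. The main ingredient is a recursive clipping rule that tolerates undetected quantizer overflows.
\item We prove a matching lower bound in high dimension (Proposition~\ref{pr:lower}). It allows any encoding, any number of rounds per step, and any local computation. It shows that the factors $\kappa$ and $\log N$ are both necessary, and that they multiply.
\end{enumerate}
The absolute constants are large, and we have not optimized them. With a somewhat higher rate and a second gradient per step, the constant of \eqref{eq:source} at $\Delta=0$ is recovered up to a factor $1+\epsilon$ (Corollary~\ref{cor:sharp}).

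\paragraph*{Outline}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:algorithm} specifies the communication and gradient models and describes the algorithm. Section~\ref{sec:convergence} states the main theorem and proves the upper bound, and Section~\ref{sec:lower} proves the lower bound.

\paragraph*{Notation}
Norms are Euclidean, and $\1$ is the vector of ones. For local vectors $y_1,\dots,y_N$ we write $\bar y$ for their average. Shannon entropy $\mathsf H$, differential entropy $\h$ and mutual information $\mathsf I$ are in nats. The total correlation of $Y=(Y_1,\dots,Y_m)$ is $\TC(Y)=\sum_i\h(Y_i)-\h(Y)$, and its conditional version is defined likewise.

\section{Problem Formulation}\label{sec:problem}

The $N\ge2$ agents of a digraph $\mathcal G$ wish to track
\[
x_k^*=\argmin_{x\in\R^n}F_k(x),\qquad F_k=\frac1N\sum_{i=1}^Nf_{i,k},\qquad k=0,1,\dots,
\]
where only agent $i$ has access to $f_{i,k}$.

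\begin{assumption}[Network]\label{as:network}
The digraph is strongly connected. The agents know $N$, and have agreed on two spanning trees with a common root, one directed toward it and one directed away from it.
\end{assumption}

\begin{assumption}[Costs]\label{as:costs}
Every $f_{i,k}$ is $\lmin$-strongly convex and $\lmax$-smooth. We set $\kappa=\lmax/\lmin$.
\end{assumption}

\begin{assumption}[Bounded time-variability]\label{as:drift}
For some $\sigma>0$ and all $k$, we have $\norm{x_{k+1}^*-x_k^*}\le\sigma$.
\end{assumption}

Assumptions~\ref{as:costs} and~\ref{as:drift} are those of \cite{BRJ23}. The two trees exist in every strongly connected digraph. Choosing them is a one-time set-up that does not involve the costs, whereas \cite{BRJ23} only needs a bound on the diameter. Our algorithm knows $\lmin$, $\lmax$ and $\sigma$. It needs neither the noise level nor a bound on the initial error.

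Unless stated otherwise, the sequence of costs is fixed in advance. We call the costs \emph{adaptive} if those at time $k$ may depend on the points queried up to and including time $k$.

\section{Algorithm}\label{sec:algorithm}

\subsection{Challenges}

\paragraph*{(i) Limited communication}
We count every transmitted bit.

\begin{assumption}[Data rate]\label{as:rate}
At time $k$, each agent $i$ first commits to an estimate $x_{i,k}$ and a query point $q_{i,k}$. It then receives an approximate gradient $\hat\nabla f_{i,k}(q_{i,k})$. Finally, the agents communicate in a sequence of slots fixed in advance. The owner of a slot broadcasts one bit to its out-neighbors, and each agent owns at most $B\ge1$ slots per time step.
\end{assumption}

Each action of an agent is a measurable function of the gradients and bits it has received. In a \emph{randomized} algorithm it may also depend on a shared random seed. Several communication rounds may take place in one time step, as in \cite{BRJ23}. Fixing the slots prevents signaling through silence. Unlike FTQC-DGD, our algorithm uses query points that differ from its estimates.

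\paragraph*{(ii) Inexact gradients}
We use the first-moment condition of \cite{BRJ23}, with the conditioning made explicit. The errors may be biased and may have infinite variance.

\begin{assumption}[Stochastic gradients]\label{as:noise}
Conditionally on the past, the current costs and the current queries,
$\E\norm{\hat\nabla f_{i,k}(q_{i,k})-\nabla f_{i,k}(q_{i,k})}\le\tau$.
\end{assumption}

Since local gradients are unbounded, we add them in modular arithmetic. This recovers their average if the average is small. Otherwise the result is wrong and the agents cannot tell. We call this an \emph{overflow}. Under Assumption~\ref{as:noise} no finite range excludes overflows, so the algorithm has to tolerate them.

\subsection{Algorithm}

Let $\ell=2^J$, with $J\ge0$ the least integer such that $\ell^2\ge\kappa$. Thus $\ell^2<4\kappa$. Define
\begin{equation}\label{eq:global}
m=2^{22}\ell,\qquad H_0=200T\sum_{j=0}^J2^{J-j}(j+1),\qquad H=3mH_0,\qquad R_j=2^{j+8}\sigma H\quad(j\ge0).
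\end{equation}
Then $H_0\le800\ell T$ and $H\le2^{36}\kappa T$. Within a call $\Refine(x,R)$ we use
\begin{equation}\label{eq:local}
A=2^{-8}R,\qquad\delta=A/\ell,\qquad a_j=2^j\delta,\qquad\varepsilon_j=2^{-22-j}\delta,\qquad M_j=2^{22+6j}\delta .
\end{equation}
In the listings, variables with index $i$ are private to agent $i$. All others are common to the agents.

\begin{algorithm}[!ht]
\caption{Finite-rate tracking}\label{alg:main}
\begin{algorithmic}[1]
\Require A common point $x_0$. The registers $z_0,z_1,\dots$ equal $x_0$ until first written. At each time $k$, every agent reports the current value of $z_0$ as its estimate $x_k$.
\For{epoch $t=1,2,\dots$, occupying times $(t-1)H,\dots,tH-1$}
\State if $t=2r-1$, let $j$ be the exponent of $2$ in $r$; if $t=2r$, let $j=2^{\lceil\log_2r\rceil}-r$
\State $z_j\gets\Refine(z_{j+1},R_j)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
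\caption{Gradient descent with recursive clipping}\label{alg:refine}
\begin{algorithmic}[1]
\Procedure{Refine}{$x,R$}
\For{three consecutive runs}
\State set $w\gets x$; repeat $m$ times: $(\{s_i\},\hat s)\gets\Step(J,w)$ and $w\gets w-\hat s$
\EndFor
\State among the three final points, take the first member of a closest pair
\State \Return its projection onto the ball with center $x$ and radius $R$
\EndProcedure
\Procedure{Step}{$j,x$}
\If{$j=0$}
\State $u_i\gets\hat\nabla f_{i,k}(x)/(4\lmax)$, where $k$ is the current time
\Else
\State $(\{s_i'\},\hat s')\gets\Step(j-1,x)$, then $(\{s_i''\},\hat s'')\gets\Step(j-1,x-\hat s')$
\State $u_i\gets s_i'+s_i''$
\EndIf
\State $\hat u\gets\Avg(\{u_i\};\varepsilon_j,M_j)$ and $\omega\gets a_j/\max\{a_j,\norm{\hat u}\}$
\State \Return $s_i=\omega u_i$ and $\hat s=\omega\hat u$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
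\caption{Finite-time modular coordination $\Avg(\{y_i\};\varepsilon,M)$}\label{alg:avg}
\begin{algorithmic}[1]
\Require $0<\varepsilon\le M$. Set $\Delta=2\varepsilon/\sqrt n$ and $r=NM\sqrt n/\varepsilon$. Fix a prime $P$ and $g\in\Z^n$ such that $v\mapsto g^\top v\bmod P$ is injective on $\{v\in\Z^n:\norm v\le r\}$.
\State agent $i$ rounds $y_i/\Delta$ to a nearest $v_i\in\Z^n$
\State add the numbers $g^\top v_i\bmod P$ along the first tree, and distribute the sum along the second
\State find $v\in\Z^n$ with $\norm v\le r$ and $g^\top v$ congruent to that sum; take $v=0$ if there is none
\State \Return the projection $\hat y$ of $\Delta v/N$ onto the ball with center $0$ and radius $M$
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm~\ref{alg:main}}
Register $z_j$ locates the minimizer at scale $R_j$. Odd epochs refresh coarse scales rarely and fine scales often. Even epochs descend from ever larger scales, which removes the initial error quickly. The schedule is fixed because overflows cannot be observed.

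\paragraph{Algorithm~\ref{alg:refine}}
A call $\Step(j,x)$ is a binary tree with $2^j$ gradient evaluations at its leaves. Higher levels re-measure the combined step with a larger range and a finer precision. Level $j$ costs $O(j+1)$ times as much as level $0$ but is used $2^j$ times less often, so the cost per gradient does not depend on $\kappa$. Selecting among three runs is the robust aggregation device of Nemirovski and Yudin \cite{NY83}.

\paragraph{Algorithm~\ref{alg:avg}}
Computing a sum through a linear hash goes back to K\"orner and Marton \cite{KM79}. See \cite{KP09} for real-valued sources, and \cite{LD20,Davies21} for modular quantization in distributed learning. We need the following version.

\begin{lemma}[Coordination error]\label{lem:avg}
The output of Algorithm~\ref{alg:avg} always satisfies $\norm{\hat y}\le M$. If $\norm{\bar y}\le M$, then $\norm{\hat y-\bar y}\le\varepsilon$. For suitable $P$ and $g$, the algorithm takes at most $\lceil4n\log_2(10NM/\varepsilon)/B\rceil$ time steps.
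\end{lemma}
\begin{proof}
Rounding gives $\norm{\Delta\sum_iv_i/N-\bar y}\le\varepsilon$. If $\norm{\bar y}\le M$, then $\norm{\sum_iv_i}\le2NM/\Delta=r$. Hence $v=\sum_iv_i$, and the projection does not increase the distance from $\bar y$.

Let $Z$ be the number of integer vectors of norm at most $2r$. The unit cubes around them lie in a ball of radius $2r+\sqrt n/2\le9r/4$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Thus $2r<Z\le(10NM/\varepsilon)^n$. Take a prime $P\in(Z,2Z]$. Each of the $Z-1$ nonzero vectors is nonzero modulo $P$, so a uniformly random $g$ modulo $P$ annihilates it with probability $1/P$. Some $g$ therefore annihilates none of them, which gives injectivity.

The sum in line 2 is less than $NP$. Compute it one binary digit at a time, starting from the least significant. In a sweep toward the root, each agent adds its own digit, its children's bits and its carry. It sends the parity and keeps the new carry. A sweep away from the root then distributes the digit. A sweep uses at most one slot per agent, so $B$ sweeps fit in a time step. The number of sweeps is $2\lceil\log_2(NP)\rceil\le4n\log_2(10NM/\varepsilon)$.
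\end{proof}

Since $M_j/\varepsilon_j=2^{44+7j}$, a call to $\Avg$ at level $j$ fits in $200(j+1)T$ time steps, and we pad it to exactly this length. At a leaf, the gradient is evaluated in the first of these steps. Thus $\Step(J,\cdot)$ lasts $H_0$ steps, $\Refine$ lasts $H$ steps, and Assumption~\ref{as:rate} is respected.

\subsection{Alternative coordination implementations}

Line 3 of Algorithm~\ref{alg:avg} is an exhaustive search. One can instead add each coordinate separately, modulo the least power of two exceeding $2r$. Decoding is then immediate, and the upper bounds below hold with $\log_2(nN)$ in place of $\log_2N$, up to constants.

\section{Convergence Analysis}\label{sec:convergence}

Let $\err_k=\frac1N\sum_i\norm{x_{i,k}-x_k^*}$, and define the optimal tracking error
\[
\err^\star=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \limsup_{k\to\infty}\E[\err_k].
\]
The infimum is over deterministic algorithms obeying Assumption~\ref{as:rate}. The supremum is over fixed cost sequences and gradient errors obeying Assumptions~\ref{as:costs}, \ref{as:drift} and~\ref{as:noise}.

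\begin{theorem}[Optimal tracking error]\label{th:main}
There are absolute constants $c,C>0$ such that, on every network satisfying Assumption~\ref{as:network},
\[
c\Bigl(\bar\kappa T\sigma+\frac\tau\lmin\Bigr)\le\err^\star\le C\Bigl(\kappa T\sigma+\frac\tau\lmin\Bigr),
\qquad
\bar\kappa=\min\Bigl\{\kappa,\Bigl\lceil\frac n{\log_2(2n\log_2N)}\Bigr\rceil\Bigr\}.
\]
\end{theorem}

The bounds match when $n\ge\kappa\log_2(2n\log_2N)$, and in every dimension when $\kappa$ is bounded. The theorem follows from Proposition~\ref{pr:upper} below and Proposition~\ref{pr:lower} in the next section.

\begin{proposition}[Convergence in mean]\label{pr:upper}
Let Assumptions~\ref{as:network}--\ref{as:noise} hold, with possibly adaptive costs. Put
\[
e_0=\norm{x_0-x_0^*},\qquad E=4R_0+2^{33}\tau/\lmin\le2^{46}\kappa T\sigma+2^{33}\tau/\lmin .
\]
Algorithm~\ref{alg:main} satisfies $\E\norm{x_k-x_k^*}\le7e_0+2E$ for all $k$. For $k\ge H\bigl(17+8\log_2\max\{1,e_0/R_0\}\bigr)$ it satisfies
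\begin{equation}\label{eq:tail}
\E\norm{x_k-x_k^*}\le2E,\qquad\Prob\bigl(\norm{x_k-x_k^*}>s\bigr)\le(E/s)^2\quad\text{for all }s>0 .
\end{equation}
\end{proposition}

We first analyze $\Step$ and $\Refine$. At a leaf with query point $x$ and time $k$, call $\xi=\bar u-\nabla F_k(x)/(4\lmax)$ its \emph{noise}. The idea of the first lemma is that an overflow requires a large gradient. By cocoercivity, such a gradient leaves enough slack in the descent inequality to pay for the wrong moves made before a higher level measures it.

\begin{lemma}[Descent despite overflows]\label{lem:step}
Consider a call $\Step(J,x)$ and a point $p$ with $3A\le d:=\norm{x-p}\le2R$. Suppose that the minimizer stays within $\delta$ of $p$ during the call, and that the sum $W$ of $\norm\xi$ over the leaves is at most $A$. Then
\[
\norm{x-\hat s-p}\le d-\frac{A\delta}{16d}+2W+\varepsilon_J .
\]
\end{lemma}
\begin{proof}
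A call at level $j$ returns $\norm{\hat s}\le a_j$. Hence the input $y$ of every nested call satisfies $\norm{y-x}\le\sum_{j<J}a_j=A-\delta$. For such a call, write $u$ and $s=\omega u$ for the averages of the $u_i$ and $s_i$, and define
\[
\Psi(w)=\ip w{y-p}+2d\sum_{\text{its leaves}}\norm\xi .
\]
Note that $\Psi(s)\ge\omega\Psi(u)$. Put $G_j=(2^j+1)\delta^2/16$ and $c_j=2^{-1-5j}$, so that $G_j\le a_j^2/8$ and $c_jM_j=2^{21}a_j$. We prove by induction on the level $j$ that
\begin{align}
\norm u\le M_j&\ \Longrightarrow\ \norm{s-\hat s}\le\varepsilon_j\ \text{ and }\ \Psi(s)\ge\tfrac12\norm s^2+G_j,\label{eq:good}\\
\norm u>M_j&\ \Longrightarrow\ \norm s\ge a_j\ \text{ and }\ \Psi(s)\ge c_j\norm s\max\{\norm s,M_j\}.\label{eq:bad}
\end{align}

\emph{Before clipping.} We claim that at least one of the following holds:
\begin{itemize}
\item[(I)] $\Psi(u)\ge\frac12\norm u^2+G_j$;
\item[(II)] $\Psi(u)\ge c_j\norm u^2$ and $\Psi(u)\ge2a_j\max\{\norm u,a_j\}$.
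\end{itemize}
At a leaf, let $v=u-\xi$ and $e=y-x_k^*$. Then $\norm e\ge d-A\ge2\sqrt\kappa\,\delta$. Cocoercivity gives $\ip ve\ge4\norm v^2$, and strong convexity gives $\ip ve\ge\norm e^2/(4\kappa)\ge\delta^2$. Averaging the two,
\[
\ip v{y-p}\ge2\norm v^2+\tfrac12\delta^2-\delta\norm v\ge\norm v^2+\tfrac14\delta^2\ge\tfrac12\norm u^2-\norm\xi^2+\tfrac14\delta^2 .
\]
Since $\norm\xi+\norm{y-p}\le d+2A\le2d$, this gives (I).

For $j\ge1$, mark the quantities of the two children by primes. Then
\[
\Psi(u)=\Psi'(s')+\Psi''(s'')+\ip{s''}{\hat s'} .
\]
If both children fall under \eqref{eq:good}, the right-hand side is at least $\frac12\norm u^2+2G_{j-1}-\norm{s''}\varepsilon_{j-1}$. This gives (I), because $\norm{s''}\varepsilon_{j-1}\le2a_{j-1}\varepsilon_{j-1}\le\delta^2/16=2G_{j-1}-G_j$.

Otherwise, let $b\ge a_{j-1}$ be the largest value of $\norm s$ among the children that fall under \eqref{eq:bad}. A child under \eqref{eq:good} has $\norm s\le2a_{j-1}$. Hence $\norm{s''}\le2b$ and $\norm u\le3b$. Both $\Psi'(s')$ and $\Psi''(s'')$ are nonnegative, so
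\[
\Psi(u)\ge c_{j-1}b\max\{b,M_{j-1}\}-2ba_{j-1}\ge\tfrac12c_{j-1}b\max\{b,M_{j-1}\}.
\]
The last expression is at least $c_{j-1}\norm u^2/18$ and at least $2^{19}a_jb$. As $b\ge\max\{\norm u,a_j\}/3$, this gives (II).

\emph{After clipping.} Suppose $\norm u>M_j$. Since $\norm{\hat u}\le M_j$, we have $\omega\ge a_j/M_j$ and so $\norm s\ge a_j$. Both (I) and (II) imply $\Psi(u)\ge c_j\norm u^2$. Therefore $\Psi(s)\ge c_j\norm s\norm u$, which proves \eqref{eq:bad}.

Suppose $\norm u\le M_j$. Lemma~\ref{lem:avg} gives $\norm{s-\hat s}\le\varepsilon_j\le a_j/32$. Thus $\norm s\le33a_j/32$, and either $\omega=1$ or $\norm s\ge a_j/2$. In case (I),
\[
\Psi(s)-\tfrac12\norm s^2-G_j\ge(1-\omega)\bigl(\tfrac12\omega\norm u^2-G_j\bigr)\ge(1-\omega)\bigl(\tfrac12\norm s^2-G_j\bigr)\ge0 .
\]
In case (II), $\Psi(s)\ge2a_j\max\{\norm s,\omega a_j\}\ge a_j^2\ge\frac12\norm s^2+G_j$. This proves \eqref{eq:good}.

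\emph{The top level.} Here $u$ is a combination of the $\ell$ leaf averages with coefficients in $[0,1]$. By smoothness,
\[
\norm u\le\ell(2R+A)/4+A\le\ell R=2^{8+2J}\delta\le M_J .
\]
So \eqref{eq:good} applies, and it gives $\norm{x-s-p}^2\le d^2-2G_J+4dW$. We conclude from $\sqrt{d^2+z}\le d+z/(2d)$, $G_J\ge A\delta/16$ and $\norm{s-\hat s}\le\varepsilon_J$.
\end{proof}

Call a run of $\Refine$ \emph{noisy} if the sum of $\norm\xi$ over its $m\ell$ leaves exceeds $A$. Say that the call \emph{fails} if at least two of its runs are noisy. Put $\tau'=2^{30}\tau/\lmin$.

\begin{lemma}[Refinement]\label{lem:refine}
Let $R\ge R_0$. The output of $\Refine(x,R)$ is always within $R$ of $x$, and the call fails with probability at most $3(\tau'/R)^2$. If it does not fail, and $x$ is within $R$ of the minimizer at the start of the call, then the output is within $R/8$ of the minimizer $H$ steps later.
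\end{lemma}
\begin{proof}
The first claim holds by the final projection. Given the past, the total noise of a run has mean at most $m\ell\tau/(4\lmax)\le2^{22}\tau/\lmin$. By Markov's inequality, each run is noisy with conditional probability at most $\tau'/R$. A union bound over the three pairs of runs gives the second claim.

The minimizer moves by at most $\sigma H\le A$ during the call, and by at most $\sigma H_0\le\delta$ during one $\Step(J,\cdot)$. Consider a run that is not noisy. Let $d_r$ be its distance from the current minimizer after $r$ iterations, so that $d_0\le R+A$. Let $W_r$ be the total noise of the next iteration, and put $\beta_r=2W_r+\varepsilon_J+\sigma H_0$. Since $m\varepsilon_J=\delta$, we have $\sum_{r<m}\beta_r\le4A$. By Lemma~\ref{lem:step}, the identity $A\delta/(32R)=2R/m$, and $\norm{\hat s}\le A$,
\[
d_{r+1}\le\begin{cases}d_r-2R/m+\beta_r&\text{if }3A\le d_r\le2R,\\4A+\beta_r&\text{if }d_r<3A.\end{cases}
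\]
By induction, $d_r\le R+A+\sum_{r'<r}\beta_{r'}<2R$. The first case cannot hold for all $r<m$, since $d_m$ would be negative. Summing from the last occurrence of the second case gives $d_m\le8A$.

Hence two of the three final points are within $9A$ of the minimizer $p$ at the start of the call. A closest pair has distance at most $18A$ and contains one of these two points. Both its members are thus within $27A$ of $p$. Projection onto a ball containing $p$ preserves this bound. Adding the drift gives $28A\le R/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:upper}]
For $k<H$ the error is at most $e_0+\sigma H$. Fix $k\ge H$ and put $t=\lfloor k/H\rfloor$. Let $t_0\le t$ be the last epoch that wrote $z_0$, and let $t_{j+1}$ be the last epoch before $t_j$ that wrote $z_{j+1}$. This deterministic chain ends at some index $Q$, and we set $t_{Q+1}=0$. The estimate $x_k$ is obtained from $x_0$ by composing the calls in epochs $t_Q,\dots,t_0$.

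The odd epochs write $z_j$ in every window of $2^{j+2}$ epochs. Therefore $t-t_0\le3$ and $t_j-t_{j+1}\le2^{j+3}$. By summation, at most $2^{j+3}H$ steps separate the start of epoch $t_j$ from time $k$. Over $2^{j+3}H$ steps the minimizer moves by at most $R_j/32$.

If $t\ge4$, choose $h\ge1$ with $2^h\le t/2<2^{h+1}$. The even epochs up to $t$ have written the registers $2^{h-1}-1,\dots,1,0$ in this order. By induction, $t_j$ is no earlier than the write to $z_j$ in this sequence. Thus $Q\ge t/8-1$, which also holds trivially for $t<4$.

Suppose first that $e_0>R_Q/2$. The calls on the chain move the point by at most $2R_Q$ in total, and $\sigma k\le R_Q/16$. The error is then at most $e_0+3R_Q\le7e_0$. By the bound on $Q$, this case does not occur for $k$ in the range of \eqref{eq:tail}.

Suppose now that $e_0\le R_Q/2$. The input of epoch $t_Q$ is then within $R_Q$ of the minimizer. If the call in epoch $t_{j+1}$ starts within $R_{j+1}$ and does not fail, Lemma~\ref{lem:refine} shows that the call in epoch $t_j$ starts within $R_j/4+R_j/32\le R_j$. Let $j$ be the largest index of a failed call on the chain, or $0$ if none fails. It follows that
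\[
\norm{x_k-x_k^*}\le R_j+\sum_{i\le j}R_i+R_j/32\le4R_j .
\]
For $s\ge4R_0$ we obtain
\[
\Prob\bigl(\norm{x_k-x_k^*}>s\bigr)\le\sum_{j:\,R_j>s/4}3(\tau'/R_j)^2\le(8\tau'/s)^2 .
\]
Since $E=4R_0+8\tau'$, the tail bound in \eqref{eq:tail} holds for all $s>0$. Integrating $\min\{1,(E/s)^2\}$ bounds the mean by $2E$.
\end{proof}

The tail bound lets Algorithm~\ref{alg:main} serve as the center of a quantizer for ordinary gradient descent.

\begin{corollary}[The unquantized constant]\label{cor:sharp}
Let $\alpha=2/(\lmin+\lmax)$, $\zeta=(\kappa-1)/(\kappa+1)$ and $0<\epsilon\le1$. Suppose that the agents know $\tau$ and may evaluate two gradients per step. Then $O(n\log(N\kappa/\epsilon))$ bits per agent and step suffice to compute common estimates $w_k$ with
\[
\limsup_{k\to\infty}\E\norm{w_k-x_k^*}\le(1+\epsilon)\frac{\sigma+\alpha\tau}{1-\zeta}.
\]
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:main} with $T=1$. For $\eta\in(0,1)$, set $M=E/\eta^2$, $w_0=x_0$ and
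\[
w_{k+1}=x_k+\Avg\bigl(\{w_k-\alpha\hat\nabla f_{i,k}(w_k)-x_k\};\eta E,M\bigr).
\]
Let $d=\norm{x_k-x_k^*}$, and let $b$ be the distance from $x_k^*$ to $w_k-\frac\alpha N\sum_i\hat\nabla f_{i,k}(w_k)$. The gradient step is a $\zeta$-contraction, so $\E b\le\zeta\E\norm{w_k-x_k^*}+\alpha\tau$.

Without overflow, $\norm{w_{k+1}-x_k^*}\le b+\eta E$. With overflow we have $M<b+d$. In that case $\norm{w_{k+1}-x_k^*}\le M+d\le b+2d$, and $d\le(d-E/\eta)_++\eta(b+d)$. For large $k$, \eqref{eq:tail} gives $\E d\le2E$ and $\E(d-E/\eta)_+\le\eta E$. Using $\alpha\tau\le E$, we get
\[
\E\norm{w_{k+1}-x_{k+1}^*}\le(\zeta+2\eta)\E\norm{w_k-x_k^*}+\sigma+\alpha\tau+9\eta E .
\]
All these means are finite, since $\norm{w_{k+1}-x_k}\le M$. We have $1-\zeta\ge1/\kappa$ and $E\le2^{46}\kappa(\sigma+\alpha\tau)$. So it suffices to take $\eta$ to be a small absolute multiple of $\epsilon/\kappa$. Lemma~\ref{lem:avg} gives the rate.
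\end{proof}

\section{Lower Bound}\label{sec:lower}

Throughout this section every bit is heard by all agents. This can only help them, so the results hold on every network.

\begin{proposition}[Lower bound]\label{pr:lower}
There is an absolute constant $c>0$ with the following property. For every deterministic algorithm obeying Assumption~\ref{as:rate}, there is an admissible instance with a fixed sequence of quadratic costs on which
\[
\limsup_{k\to\infty}\E[\err_k]\ge c(\bar\kappa T\sigma+\tau/\lmin).
\]
For randomized algorithms, the same bound holds with adaptive costs. It also holds with fixed costs if $\bar\kappa$ is replaced by $1$.
\end{proposition}

We first show that a rough estimate of a hidden sum costs order $n\log N$ bits per agent. We then force the agents to estimate order $\bar\kappa$ such sums one after another.

\subsection{The cost of one sum}

A logarithmic cost per player is known for testing a scalar sum modulo suitable integers \cite{Viola15}. We need such a cost per \emph{coordinate}, for approximate real sums.

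We use the geometric Brascamp--Lieb inequality \cite{BCCT08} in its entropy form \cite{CCE09}. It states that if linear maps $U_l$ and weights $\theta_l>0$ satisfy $U_lU_l^\top=I$ and $\sum_l\theta_lU_l^\top U_l=I$, then
\[
\h(Z)\le\sum_l\theta_l\h(U_lZ)
\]
for every random vector $Z$ with finite entropy and finite second moments.

\begin{lemma}[Entropy of a dependent sum]\label{lem:epi}
Let $Y=(Y_1,\dots,Y_m)$, with $Y_i\in\R^n$, have finite entropy and finite second moments. Then
\[
\h\Bigl(\sum_iY_i\Bigr)\ge\frac1m\sum_i\h(Y_i)+\frac n2\ln m-2\TC(Y)-\frac n5 .
\]
\end{lemma}
\begin{proof}
Let $\Sigma=I_m-\1\1^\top/(2m)$ and $\theta=1-1/(2m)$. Then $\Sigma^{-1}=I_m+\1\1^\top/m$ and $\det\Sigma=1/2$. With $e_i$ the standard basis vectors, take $U_i=e_i^\top\Sigma^{1/2}/\sqrt\theta$ with weight $\theta$, and $U_0=\sqrt{2/m}\,\1^\top\Sigma^{1/2}$ with weight $1/2$. These satisfy the two conditions above, and still do after tensoring with $I_n$. For $Z=(\Sigma^{-1/2}\otimes I_n)Y$ the inequality reads
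\[
\h(Y)+\frac n2\ln2\le\theta\sum_i\h(Y_i)-\frac n2m\theta\ln\theta+\frac12\h\Bigl(\sum_iY_i\Bigr)-\frac n4\ln\frac m2 .
\]
Rearrange, using $m\theta\ln\theta\ge m(\theta-1)=-1/2$ and $(1-\ln2)/2<1/5$.
\end{proof}

Put $\Gamma=2^{24}$ and $\rho=(\Gamma-1)^{-1/2}$. Let $X=(X_1,\dots,X_N)$, with $X_i\in\R^n$, have density proportional to
\begin{equation}\label{eq:density}
\exp\Bigl(-\frac12\sum_i\norm{X_i}^2-\frac12\Bigl\lVert\sum_iX_i\Bigr\rVert^2\Bigr).
\end{equation}
The sum $v=\sum_iX_i$ is a centered Gaussian with covariance $\frac N{N+1}I_n$.

\begin{lemma}[Hidden sum]\label{lem:hidden}
Suppose that agent $i$ holds $X_i$, and that the agents run a deterministic protocol with fixed slots in which each sends at most $n\log_2N/17$ bits. A given agent $i_0$ then outputs $L$ vectors, where $\ln(L+1)\le n$. With probability at least $1/2$, all of them are at distance at least $\rho\sqrt n$ from $v$.
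\end{lemma}
\begin{proof}
Let $\Pi$ be the transcript. For the analysis only, introduce observations $O_{i,l}=X_i+G_{i,l}$, $l\ge1$, where the $G_{i,l}$ are independent standard Gaussians, independent of $X$. Write $O_i^{<m}=(O_{i,l})_{l<m}$.

\emph{Choice of a scale.} There are at least $\log_2N/24$ integers $r\ge0$ with $\Gamma^r\le N-1$. For these, set
\[
I_{i,r}=\mathsf I\bigl(O_i^{<\Gamma^{r+1}};\Pi\mid X_{-i},O_i^{<\Gamma^r}\bigr),
\]
where $X_{-i}$ denotes the inputs of the other agents. Given $X_{-i}$, the transcript is determined by the bits of agent $i$. The chain rule therefore gives $\sum_rI_{i,r}\le\mathsf H(\Pi\mid X_{-i})\le n\ln N/17$. Since $24\ln2<17$, there is an $r$ for which the average of $I_{i,r}$ over $i\ne i_0$ is at most $n$. Put $m=\Gamma^r$, and let $S$ consist of the $m$ agents other than $i_0$ with smallest $I_{i,r}$. The average over $S$ is also at most $n$.

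Let $\mathcal F$ consist of $X_i$ for $i\notin S$ and $O_i^{<m}$ for $i\in S$. For $i\in S$, let $Y_i$ be the average of the $O_{i,l}$ with $m\le l<\Gamma m$.

\emph{Individual entropies.} Given $X_{-i}$ and $O_i^{<m}$, the vector $X_i$ is Gaussian with covariance $I_n/(m+1)$. Conditioning reduces entropy, and the observation noises of the other agents are independent of $X$ and of the noises of agent $i$. Hence
\begin{equation}\label{eq:single}
\h(Y_i\mid\Pi,\mathcal F)\ge\h(Y_i\mid\Pi,X_{-i},O_i^{<m})\ge\frac n2\ln\frac{2\pi e}{m+1}-I_{i,r}\ge\frac n2\ln\frac{\pi e}m-I_{i,r}.
\end{equation}

\emph{Total correlation.} Given $\mathcal F$, the vector $X_S$ is Gaussian with precision $(mI_m+\1\1^\top)\otimes I_n$. Thus
\[
\TC(X_S\mid\mathcal F)=\frac n2\Bigl(m\ln\Bigl(1-\frac1{2m}\Bigr)+\ln2\Bigr)\le\frac n2\ln2 .
\]
It is a standard fact that public discussion cannot increase total correlation. To verify it, let $b$ be the next bit, and let $\mathcal F'$ consist of $\mathcal F$ and the earlier bits. Conditioning on $b$ changes the total correlation by
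\[
\mathsf I(b;X_S\mid\mathcal F')-\sum_{i\in S}\mathsf I(b;X_i\mid\mathcal F').
\]
If the sender is outside $S$, every term vanishes. If it is in $S$, both its own term and the first term equal $\mathsf H(b\mid\mathcal F')$. So the change is nonpositive. Total correlation is the relative entropy to the product of the marginals. By data processing, adding independent noise to each $X_i$ does not increase it either. Therefore $\TC(Y_S\mid\Pi,\mathcal F)\le\frac n2\ln2$.

\emph{Conclusion.} Let $V=\sum_{i\in S}Y_i+\sum_{i\notin S}X_i$. Then $V=v+\rho G$, with $G$ standard Gaussian and independent of $X$. Apply Lemma~\ref{lem:epi} conditionally on $(\Pi,\mathcal F)$; the entropies are finite because $Y_S$ contains independent Gaussian noise. With \eqref{eq:single}, this gives
\[
\h(V\mid\Pi,X_{i_0})\ge\h\Bigl(\sum_{i\in S}Y_i\Bigm|\Pi,\mathcal F\Bigr)\ge n\Bigl(\tfrac12\ln(\pi e)-1-\ln2-\tfrac15\Bigr)\ge-n .
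\]
Let $D$ be the index of the first output at distance less than $\rho\sqrt n$ from $v$, with $D=0$ if there is none. Put $\beta=\Prob(D\ne0)$. The index $D$ is a function of $X$. Given $D\ne0$, the mean square distance from $V$ to output $D$ is thus at most $2\rho^2n$. Given $D=0$, the mean of $\norm V^2$ is at most $2n/(1-\beta)$. Gaussians maximize entropy for a given second moment, so
\[
\h(V\mid\Pi,X_{i_0})\le\ln(L+1)+\frac n2\Bigl(\ln(4\pi e)+\beta\ln\rho^2+(1-\beta)\ln\frac1{1-\beta}\Bigr)\le3n-8\beta n .
\]
The two bounds imply $\beta\le1/2$.
\end{proof}

\subsection{From sums to tracking}

Set $\lambda=(\lmin+\lmax)/2$ and $\zeta=(\kappa-1)/(\kappa+1)$. The next lemma shows how far gradients can point away from the minimizer.

\begin{lemma}[Consistent costs]\label{lem:costs}
Let $q_i,y_i,x^*\in\R^n$ satisfy
\begin{equation}\label{eq:consistent}
\norm{\bar y-x^*}\le\frac\zeta N\sum_i\norm{q_i-x^*}.
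\end{equation}
Then there are quadratics $f_i$ satisfying Assumption~\ref{as:costs}, with $\nabla f_i(q_i)=\lambda(q_i-y_i)$, whose sum is minimized at $x^*$.
\end{lemma}
\begin{proof}
Let $d_i=\norm{q_i-x^*}$. If $\bar d=0$, put $S_i=0$. Otherwise, a scaled reflection gives a symmetric matrix $S_i$ with $\norm{S_i}\le\zeta$ and $S_i(x^*-q_i)=(d_i/\bar d)(\bar y-x^*)$. Define $f_i$ by $\nabla f_i(x)=\lambda(x-y_i)+\lambda S_i(x-q_i)$. Its Hessian has spectrum in $[\lambda(1-\zeta),\lambda(1+\zeta)]=[\lmin,\lmax]$, and $\sum_i\nabla f_i(x^*)=0$.
\end{proof}

Revealing one direction at a time is the classical resisting-oracle method \cite{NY83}. A geometry similar to the one below is used in \cite{GE22} for static functions under a restricted secant inequality. Here each direction is also hidden by Lemma~\ref{lem:hidden}.

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
We bound the two terms separately, since their maximum is at least half their sum.

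\emph{1. Gradient errors.} Let $e$ be a unit vector. Give all agents the cost $\frac\lmin2\norm{x-\tau e/\lmin}^2$ at all times, or give them all $\frac\lmin2\norm{x+\tau e/\lmin}^2$. The answer $\hat\nabla f_{i,k}(x)=\lmin x$ is admissible in both instances. On one of them, $\limsup_k\E[\err_k]\ge\tau/\lmin$.

From now on gradients are exact. We build an \emph{attack} of fixed length that can start after any time $k_0$ and ends with a large expected error. Condition on the seed and on the history through time $k_0$, and put $o=x_{k_0}^*$. Let
\[
T_0=1+\Bigl\lfloor\frac{n\log_2N}{17B}\Bigr\rfloor\ge\frac T{17}.
\]
In $T_0-1$ steps, each agent stays within the budget of Lemma~\ref{lem:hidden}.

\emph{2. One sum.} Draw $X$ from \eqref{eq:density} and put $\eta=\sigma/(2\sqrt n)$. If $\norm v\le2\sqrt n$, use
\[
f_{i,k_0+t}(x)=\tfrac\lmin2\norm{x-o-t\eta NX_i}^2,\qquad1\le t\le T_0 .
\]
Otherwise use $\frac\lmin2\norm{x-o}^2$. The first case has probability at least $3/4$, and in it the minimizer $o+t\eta v$ has drift at most $\sigma$. The estimates at time $k_0+T_0$ follow only $T_0-1$ steps of the attack. By Lemma~\ref{lem:hidden} with $L=1$, each has error at least $T_0\eta\rho\sqrt n$ with probability at least $1/4$. Hence
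\begin{equation}\label{eq:one}
\E[\err_{k_0+T_0}]\ge\rho T_0\sigma/8 .
\end{equation}

Put $K=\lfloor c_1\bar\kappa\rfloor$, where $c_1>0$ is a sufficiently small absolute constant. If $K=0$, then \eqref{eq:one} already has the required order. Suppose $K\ge1$. The definition of $\bar\kappa$ and the bound $T_0\le n\log_2N$ give
\begin{equation}\label{eq:K}
n\ge\max\{K,1/c_1\},\qquad K\le2c_1(\kappa-1),\qquad K\ln(2KT_0)\le4c_1n .
\end{equation}

\emph{3. An ideal run with $K$ sums.} Draw independent copies $X^1,\dots,X^{2K}$ of $X$, with sums $v_1,\dots,v_{2K}$. Put
\[
p_j=v_1+\dots+v_j,\qquad p=p_{2K},\qquad\eta=\frac\sigma{2\sqrt{Kn}} .
\]
At time $k_0+t$ we use the normalized coordinates $\tilde x=(x-o)/(t\eta)$. To \emph{answer at stage $j$} means to give agent $i$ the vector $\lambda(q_i-y_i)$, where $q_i$ is its query and $\tilde y_i=N\sum_{l\le j}X_i^l$. The $\tilde y_i$ have average $p_j$.

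The ideal run starts at stage $1$. At each time, it answers at its current stage $j$ if that stage has been used fewer than $T_0$ times and
\begin{equation}\label{eq:far}
\norm{\tilde q_i-p_j}\ge\rho\sqrt n\quad\text{for at least $N/4$ agents.}
\end{equation}
Otherwise it moves to stage $j+1$ and repeats the test with the same queries. It stops on leaving stage $K$. Let $\Theta\le KT_0$ be the number of time steps answered.

The time at which stage $j$ is entered, and the states of the agents at that time, are determined by $X^1,\dots,X^{j-1}$. Let $\tilde q_{i,j,r}$, $1\le r\le T_0$, be the normalized queries that agent $i$ would make from that time on if stage $j$ were kept. They are functions of $X^1,\dots,X^j$. Given the earlier copies, Lemma~\ref{lem:hidden} applies to the input $X^j$ and the list $(\tilde q_{i,j,r}-p_{j-1})_r$, since $\ln(T_0+1)\le n$ by \eqref{eq:K}.

Consider the fraction of agents whose $T_0$ queries are all at distance at least $\rho\sqrt n$ from $p_j$. Its mean is at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. In that event stage $j$ is used $T_0$ times. Therefore $\E\Theta\ge KT_0/3$. As $\Theta\le KT_0$, we obtain
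\begin{equation}\label{eq:long}
\Prob(\Theta\ge t_*)\ge1/5,\qquad t_*=\lceil KT_0/6\rceil .
\end{equation}

\emph{4. Consistency with the minimizer $o+t\eta p$.} For $0\le j\le K$, the vector $w_j=p-p_j$ is independent of $X^1,\dots,X^j$. It is a centered isotropic Gaussian with coordinate variance in $[2K/3,2K]$. Let $\chi_{i,j,r}$ be its component along the unit vector in direction $\tilde q_{i,j,r}-p_j$, or $0$ if that difference vanishes. Then $\E\exp(\chi_{i,j,r}^2/(8K))\le\sqrt2$. By Jensen's inequality, $\E\max_{j,r}\chi_{i,j,r}^2\le8K\ln(2KT_0)$.

Let $\mathcal R$ be the event that
\[
\frac{Kn}2\le\norm{w_j}^2\le4Kn\quad(0\le j\le K),\qquad\frac1N\sum_i\max_{j,r}\chi_{i,j,r}^2\le320K\ln(2KT_0).
\]
A chi-squared variable with $n$ degrees of freedom differs from $n$ by more than $n/4$ with probability at most $2e^{-n/128}$. With Markov's inequality and \eqref{eq:K}, this gives
\[
\Prob(\mathcal R^c)\le1/40+2(K+1)e^{-n/128}\le1/20 .
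\]

Assume $\mathcal R$, and consider a time answered at stage $j$. Write $d_i=\norm{\tilde q_i-p_j}$, and let $\chi_i$ be the corresponding component of $w_j$. Then
\[
\norm{\tilde q_i-p}^2=\norm{w_j}^2+d_i^2-2d_i\chi_i\ge\norm{w_j}^2+d_i^2/2-2\chi_i^2 .
\]
If $z,b\ge0$, $a\in[0,1]$ and $z^2\ge1+a-b$, then $z\ge\sqrt{1+a}-b\ge1+a/3-b$. Apply this with $b=2\chi_i^2/\norm{w_j}^2$. Take $a=\rho^2n/(2\norm{w_j}^2)$ for the agents in \eqref{eq:far}, and $a=0$ for the others. Averaging gives
\[
\frac1N\sum_i\frac{\norm{\tilde q_i-p}}{\norm{w_j}}
\ge1+\frac{\rho^2n/24-640K\ln(2KT_0)}{\norm{w_j}^2}
\ge1+\frac{\rho^2}{192K}\ge1+\frac2{\kappa-1}=\frac1\zeta ,
\]
where we used \eqref{eq:K} with $c_1$ small. This is \eqref{eq:consistent} for $x^*=o+t\eta p$. Also, $\eta\norm p\le\sigma$ on $\mathcal R$.

\emph{5. The attack.} For $1\le t\le t_*$, follow the ideal run with the costs of Lemma~\ref{lem:costs} and the minimizer $o+t\eta p$. Do so as long as $\eta\norm p\le\sigma$, the run has not stopped, and \eqref{eq:consistent} holds. After the first violation, give all agents the cost $\frac\lmin2\norm{x-x^*}^2$, with $x^*$ the last minimizer. These adaptive costs always satisfy Assumptions~\ref{as:costs} and~\ref{as:drift}. On $\mathcal R\cap\{\Theta\ge t_*\}$ the attack coincides with the ideal run.

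The event $\{\Theta\ge t_*\}$, and on it the estimates $\tilde x_i$ of the ideal run at time $k_0+t_*$, are determined by $X^1,\dots,X^K$. The Gaussian $w_K$ is independent of these copies, and among balls of a given radius the centered one has the largest Gaussian measure. Hence, given these copies, $\norm{\tilde x_i-p}^2<Kn/2$ has probability at most $2e^{-n/128}\le1/20$. By \eqref{eq:long}, each agent has error at least $t_*\eta\sqrt{Kn/2}$ with probability at least $1/5-1/20-1/20=1/10$. Thus
\begin{equation}\label{eq:many}
\E[\err_{k_0+t_*}]\ge KT_0\sigma/180,\qquad\text{where }K\ge c_1\bar\kappa/2 .
\end{equation}

\emph{6. Repetition.} Concatenating independent attacks proves the claim for adaptive costs. For a deterministic algorithm, choose in each attack a realization whose final error is at least half the bound \eqref{eq:one} or \eqref{eq:many}. This produces a single fixed sequence of costs. Finally, the attack in part 2 does not look at the queries. For a randomized algorithm we can therefore average over the seed first and then fix $X$, one attack after another. This proves the last claim.
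\end{proof}

\section{Conclusions and Future Directions}\label{sec:conclusions}

We replaced the quantization term in the tracking bound of \cite{BRJ23} by a trade-off between error and data rate, and showed that this trade-off is optimal up to constants in high dimension. When the local costs may change freely, a constant number of bits per coordinate increases the drift error by a factor of order $\log N$. With order $\log N$ bits per coordinate, only a constant factor is lost.

Two cases of the dependence on $\kappa$ remain open: low dimension, and randomized algorithms against fixed costs. It would also be useful to obtain practical constants and efficient decoding at the optimal rate. Unbiased gradients of finite variance, for which the noise term can be smaller \cite{CDH23}, are a further direction.

\end{document}
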